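\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath}

\newcommand{\Cn}{\mathit{Cn}}
\newcommand{\var}{\mathit{var}}
\newcommand{\Sat}{\mathcal{C}}
\newcommand{\Ext}{\mathit{Ext}}
\newcommand{\Conseq}{\mathit{Conseq}}

\begin{document}

\title{Axiomatising Signed Systems by Quantified Boolean Formulas:
A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Axiomatising Signed Systems: A Short Proof}
\institute{}
\maketitle

\begin{abstract}
Besnard, Schaub, Tompits, and Woltran axiomatised the 24 paraconsistent
consequence relations of signed systems by quantified Boolean formulas.
This paper gives a short, self-contained proof of their theorem for all 24
relations at once. It keeps their formulas and their presupposition that
the signed premises are consistent, which always holds in the absence of
truth constants. The proof reads the definition of extensions and its
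encoding as the same fixed-point condition. A single reduction then shows
that every credulous relation is $\Sigma_2^P$-complete and every skeptical
or prudent relation is $\Pi_2^P$-complete, where rankings are part of the
input. This includes six cases for which their paper gives only membership.
\end{abstract}

\section{Introduction}

Classical logic draws every conclusion from contradictory premises. The
\emph{signed systems} of Besnard and Schaub~\cite{BS98} avoid this by
giving different names to the positive and negative occurrences of an atom,
and then reconnecting these names by default rules. Besnard, Schaub,
Tompits, and Woltran~\cite{BSTW02} translated the resulting 24 consequence
relations into quantified Boolean formulas (QBFs). This is their main
result (Theorems 7--9 in the arXiv version, whose numbering is used here).
They also placed the relations at the second level of the polynomial
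hierarchy (Theorem~10).

Their route passes through nine auxiliary statements, most of them given
without proof. It matches the extensions of an infinite default theory with
those of a finite one, describes the latter by maximal consistent sets, and
encodes such sets by QBFs. The last two steps are repeated for ranked
defaults, and prudent consequence receives a characterisation of its own.

The proof below is simpler in three respects. First, it needs just two short
lemmas. One observation about resetting truth values disposes both of the
infinitely many irrelevant defaults and of the difference between
justifications and consequents. After that, the encoding is the definition
of an extension written out. Second, the argument is carried out once, for
all 24 relations. Third, one set of premises supplies all 24 lower bounds.
The only external result used is the $\Pi_2^P$-completeness of
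$\forall\exists$-QBFs, and it is needed only for the complexity bounds.

The encodings are those of~\cite{BSTW02}, and the fixed-point equation is
Reiter's~\cite{Reiter80}. Its solutions correspond to Poole's maximal
scenarios~\cite{Poole88} and, with ranks, to Brewka's preferred
subtheories~\cite{Brewka89}. Later accounts of QBF encodings and of the
complexity of paraconsistent inference are~\cite{BSTW05} and~\cite{CM05}.
I have not seen the full texts of these two chapters, so the comparisons
made here are with~\cite{BSTW02}.

Sections~\ref{sec:found} and~\ref{sec:signed} contain the definitions.
Section~\ref{sec:red} proves the axiomatisation, and
Section~\ref{sec:compl} the complexity results. Section~\ref{sec:disc}
compares the two routes.

\section{Foundations}\label{sec:found}

\subsection{Preliminary Notation}

Formulas are propositional, and QBFs have their usual semantics. A finite
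set of formulas stands for its conjunction. The atoms of $S$ form the set
$\var(S)$, and $\Cn(S)$ is the deductive closure of $S$.

Fix an alphabet $\Sigma$. An occurrence of an atom is \emph{negative} if it
lies within an odd number of negations and antecedents of implications, and
\emph{positive} otherwise. The \emph{signed version} $\alpha^\pm$ of a
formula $\alpha$ has $p^+$ in place of each positive occurrence of $p$ and
$\neg p^-$ in place of each negative one, where $p^+$ and $p^-$ are new
atoms. As in~\cite{BSTW02}, polarity is not defined under $\equiv$, so
formulas to be signed are written without this connective. All atoms occur
positively in $\alpha^\pm$. Hence $\alpha^\pm$ is \emph{monotone}: it stays
true when atoms are switched from false to true.

\subsection{Default Logic}

All defaults in this paper are free of prerequisites. Such a default
$\delta$ consists of a \emph{justification} $j(\delta)$ and a
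\emph{consequent} $c(\delta)$. The maps $j$ and $c$ apply to sets
elementwise. Let $B$ be a set of defaults and $U$ a set of formulas. With no
prerequisites to derive, Reiter's definition~\cite{Reiter80} says that $E$
is an \emph{extension} of $(B,U)$ iff
\begin{equation}\label{eq:reiter}
E=\Cn\bigl(U\cup\{c(\delta)\mid\delta\in B,\ \neg j(\delta)\notin E\}\bigr).
\end{equation}

\section{Signed Systems}\label{sec:signed}

\subsection{The Default Theories}

Let $W$ be a finite set of premises over $\Sigma$. Call an atom
\emph{mixed} if it occurs in $W$ with both polarities. Three default
theories are attached to $W$.

\begin{itemize}
\item $T_0$ has the facts $W^\pm$ and, for each $p\in\Sigma$, a default
$\delta_p$ with
\[
j(\delta_p)=(p^+\equiv\neg p^-),\qquad
c(\delta_p)=(p\equiv p^+)\wedge(\neg p\equiv p^-).
\]
\item $T_1$ arises from $T_0$ by numbering the occurrences of mixed atoms.
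For mixed $p$, occurrence $i$ is written in the facts with $p_i^+$ or
$p_i^-$ instead of $p^+$ or $p^-$. The default $\delta_p$ is replaced by
defaults $\delta_p^{i,k}$, one for each positive occurrence $i$ and negative
occurrence $k$ of $p$. Both the justification and the consequent of
$\delta_p^{i,k}$ are $(p\equiv p_i^+)\wedge(\neg p\equiv p_k^-)$.
\item $T_2$ is like $T_1$, except that a mixed atom $p$ has one default per
occurrence. Its justification and consequent are both $p\equiv p_i^+$ for a
positive occurrence $i$, and both $\neg p\equiv p_k^-$ for a negative
occurrence $k$.
\end{itemize}

From now on, $T=(D,V)$ is any one of these theories. Each default contains
exactly one atom of $\Sigma$, and is said to be \emph{on} that atom. Let $F$
be the finite set of defaults on atoms of $W$. Thus
$D\setminus F=\{\delta_p\mid p\notin\var(W)\}$. Note that
$c(\delta)\models j(\delta)$ for all $\delta\in D$, and that distinct
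defaults have distinct consequents.

\subsection{Consequence Relations}

A \emph{ranking} $\varrho$ assigns a positive integer to each atom of
$\Sigma$, and thereby to each default on that atom. For $C\subseteq D$,
write $C_n$, $C_{<n}$, and $C_{\le n}$ for the members of $C$ of rank $n$,
less than $n$, and at most $n$. A \emph{hierarchic extension} of $T$ is a
union $\bigcup_{n\ge1}E_n$, where $E_1=V$ and each $E_{n+1}$ is an extension
of $(D_n,E_n)$. For the constant ranking $1$, these are just the ordinary
extensions of $T$, which therefore need no separate treatment.

Let $\mathcal E$ be the set of hierarchic extensions, and put
$\Pi_E=\{c(\delta)\mid\delta\in D,\ \neg j(\delta)\notin E\}$. For a query
$\varphi$ over $\Sigma$, let $\varphi^*=\varphi$ in the \emph{unsigned} case
and $\varphi^*=\varphi^\pm$ in the \emph{signed} case. The signed case is
considered only for $T_0$.

\begin{definition}
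The query $\varphi$ is a
\begin{itemize}
\item \emph{credulous} consequence of $W$ iff
$V\cup\Pi_E\models\varphi^*$ for some $E\in\mathcal E$;
\item \emph{skeptical} consequence of $W$ iff
$V\cup\Pi_E\models\varphi^*$ for all $E\in\mathcal E$;
\item \emph{prudent} consequence of $W$ iff
$V\cup\bigcap_{E\in\mathcal E}\Pi_E\models\varphi^*$.
\end{itemize}
\end{definition}

Each of the three modes has three unsigned versions and one signed version,
each with ordinary or with hierarchic extensions. These are the 24
relations.

\section{Reductions}\label{sec:red}

Throughout this section, $V$ is assumed to be consistent. This is taken for
granted in~\cite{BSTW02}. It holds whenever $W$ contains no truth constants,
since making all signed atoms true then satisfies $V$.

\subsection{The Fixed-Point Condition}

For $C\subseteq D$, put $[C]=V\cup c(C)$, and call $C$ \emph{coherent} if
$[C]$ is consistent.

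\begin{lemma}\label{lem:reset}
For all $A,B\subseteq D$, the following are equivalent:
$[A]\cup j(B)$ is consistent; $A\cup B$ is coherent; $(A\cup B)\cap F$ is
coherent.
\end{lemma}

\begin{proof}
Each of the three sets of formulas in question follows from $[A\cup B]$ and
entails $V\cup j((A\cup B)\cap F)$. So it suffices to turn a model of the
latter into a model of $[A\cup B]$. Only the defaults
$\delta_p\in A\cup B$ need attention, as all others lie in $F$ and have
$c(\delta)=j(\delta)$. If $\delta_p\notin F$, give $p^+$ and $p^-$ the values
of $p$ and $\neg p$. If $\delta_p\in F$, then $j(\delta_p)$ holds; give $p$
the value of $p^+$. Either way $c(\delta_p)$ becomes true, and the atoms
reset occur neither in $V$ nor in any other default.\footnote{The wording
of~\cite{BSTW02} can also be read as retaining $\delta_p$ in $T_1$ for mixed
$p$. Then $p^+$ and $p^-$ occur nowhere else, so the first kind of reset
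applies to $\delta_p$. No other argument in this paper is affected.}
\qed
\end{proof}

Call $C\subseteq D$ a \emph{solution} if, for all $\delta\in D$,
\begin{equation}\label{eq:fix}
\delta\in C\quad\text{iff}\quad
C_{\le\varrho(\delta)}\cup\{\delta\}\text{ is coherent}.
\end{equation}

\begin{lemma}\label{lem:fix}
Every solution is coherent and contains $D\setminus F$. The hierarchic
extensions of $T$ are exactly the sets $E=\Cn([C])$ with $C$ a solution, and
for these $\Pi_E=c(C)$.
\end{lemma}

\begin{proof}
Let $C$ be a solution. Then $C\cap F$ is coherent: apply~(\ref{eq:fix}) to a
member of largest rank, or use the consistency of $V$ if there is none. By
Lemma~\ref{lem:reset}, $C\cup(D\setminus F)$ is coherent, so
$D\setminus F\subseteq C$ by~(\ref{eq:fix}).

Again by Lemma~\ref{lem:reset}, condition~(\ref{eq:fix}) can be written as
\begin{equation}\label{eq:fix2}
\delta\in C\quad\text{iff}\quad
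\neg j(\delta)\notin\Cn([C_{\le\varrho(\delta)}]).
\end{equation}
Given the sequence $(E_n)$ of a hierarchic extension, put
$C=\{\delta\in D\mid\neg j(\delta)\notin E_{\varrho(\delta)+1}\}$.
By~(\ref{eq:reiter}) and induction, $E_{n+1}=\Cn([C_{\le n}])$, so $C$
satisfies~(\ref{eq:fix2}). Conversely, if $C$ satisfies~(\ref{eq:fix2}), put
$E_1=V$ and $E_{n+1}=\Cn([C_{\le n}])$. Then $E_{n+1}$
satisfies~(\ref{eq:reiter}) for $(D_n,E_n)$. In both cases the union is
$E=\Cn([C])$, because derivations are finite.

Finally, $E$ is consistent, contains $j(\delta)$ for $\delta\in C$, and
by~(\ref{eq:fix2}) contains $\neg j(\delta)$ for $\delta\notin C$. Hence
$\Pi_E=c(C)$.
\qed
\end{proof}

Solutions exist: start with $D\setminus F$, go through $F$ in order of rank,
and add each default that preserves coherence. By Lemma~\ref{lem:reset}, the
result satisfies~(\ref{eq:fix}). Let $K$ be the intersection of all
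solutions. By Lemma~\ref{lem:fix}, credulous and skeptical consequence mean
that $[C]\models\varphi^*$ for some solution $C$ and for every solution $C$,
respectively. Prudent consequence means that $[K]\models\varphi^*$.

\subsection{Main Construction}

These are the modules of~\cite{BSTW02}. Take new atoms
$G=\{g_\delta\mid\delta\in F\}$ and $G'=\{g'_\delta\mid\delta\in F\}$, called
\emph{guards}. A quantifier over $P$ binds all atoms in its scope other than
guards. For $B\subseteq F$ and formulas $U,\psi$, let
\begin{align*}
\Sat[U,B]&=\exists P\Bigl(U\wedge\bigwedge_{\delta\in B}
   (g_\delta\to j(\delta))\Bigr),\\
\Ext[U,B]&=\Sat[U,B]\wedge\bigwedge_{\delta\in B}
   \bigl(\neg g_\delta\to
   \neg\,\Sat[U\wedge j(\delta),B\setminus\{\delta\}]\bigr),\\
\Ext_h&=\bigwedge_{n\in R}\Ext\Bigl[V\wedge\bigwedge_{\delta\in F_{<n}}
   (g_\delta\to c(\delta)),\ F_n\Bigr],\\
\Conseq[U,\psi]&=\forall P\Bigl(\bigl(U\wedge\bigwedge_{\delta\in F}
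   (g_\delta\to c(\delta))\bigr)\to\psi\Bigr),\\
\Psi&=\bigwedge_{\delta\in F}\Bigl(\neg g'_\delta\to
   \exists G\bigl(\Ext_h\wedge\neg\Conseq[V,c(\delta)]\bigr)\Bigr).
\end{align*}
Here $R=\varrho(F)\cup\{1\}$. In~\cite{BSTW02}, $n$ ranges over all ranks;
the proof below is the same for any larger $R$. For the constant ranking
$1$, $\Ext_h$ is $\Ext[V,F]$, their module for ordinary extensions.

The query enters through
\[
Q=\Conseq[V\wedge c(N),\varphi^*],
\]
where $N=\emptyset$ in the unsigned case and
$N=\{\delta_p\mid p\in\var(\varphi)\setminus\var(W)\}$ in the signed case.
Let $Q'$ be $Q$ with each $g_\delta$ replaced by $g'_\delta$. Since $|F|$ is
at most quadratic in the length of $W$, all these formulas can be built in
polynomial time.

\begin{theorem}[Theorems 7--9 of \cite{BSTW02}]\label{thm:main}
Let $T=(D,V)$ be $T_0$, $T_1$, or $T_2$, with $V$ consistent, and let
$\varrho$ be any ranking. In the unsigned case, and for $T_0$ also in the
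signed case, $\varphi$ is
\begin{enumerate}
\item a credulous consequence of $W$ iff\/
$\models\exists G(\Ext_h\wedge Q)$;
\item a skeptical consequence of $W$ iff\/
$\models\neg\exists G(\Ext_h\wedge\neg Q)$;
\item a prudent consequence of $W$ iff\/
$\models\neg\exists G'(\Psi\wedge\neg Q')$.
\end{enumerate}
\end{theorem}

\begin{proof}
Identify an assignment to $G$, or to $G'$, with the set $C$ that consists of
the defaults whose guards are true \emph{together with all of
$D\setminus F$}. By Lemma~\ref{lem:fix}, every solution is such a set, and
so is $K$.

\smallskip\noindent
\emph{$\Ext_h$ holds under $C$ iff $C$ is a solution.}
By Lemma~\ref{lem:reset}, the conjunct of rank $n$ says that $C_{\le n}$ is
coherent and that $C_{\le n}\cup\{\delta\}$ is incoherent for each
$\delta\in F_n\setminus C$. A solution has these properties, by
Lemma~\ref{lem:fix} and~(\ref{eq:fix}). Conversely, the first property for
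$n\ge\max\varrho(F)$ makes $C\cap F$, and hence $C$, coherent. (For empty
$F$, use the consistency of $V$.) This gives~(\ref{eq:fix}) for
$\delta\in C$, and the second property gives it for $\delta\notin C$.

\smallskip\noindent
\emph{$Q$ holds under $C$ iff $[C]\models\varphi^*$.}
The formula $Q$ says that the subset $[C\cap F]\cup c(N)$ of $[C]$ entails
$\varphi^*$. Suppose that a model of this subset falsifies $\varphi^*$. For
each $p\notin\var(W)$, give $p^+$ and $p^-$ the values of $p$ and $\neg p$.
The result is a model of $[C]$. No atom of $\varphi^*$ has changed, since by
$c(N)$ any reset atom occurring in $\varphi^*$ had its new value already.

\smallskip
Items 1 and 2 follow. For item 3, let $C$ be a solution and $\delta\in F$.
If $\delta\in C$, then $\Conseq[V,c(\delta)]$ holds under $C$. If
$\delta\notin C$, it fails, because $[C]$ has a model and this model
falsifies $c(\delta)$ by~(\ref{eq:fix}). So $\Psi$ holds under $C'$ iff each
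default outside $C'$ is missing from some solution, that is, iff
$K\subseteq C'$. The third formula therefore says that
$[C']\models\varphi^*$ for all $C'\supseteq K$. This is equivalent to
$[K]\models\varphi^*$.
\qed
\end{proof}

The consistency of $V$ cannot be dropped, here or in~\cite{BSTW02}. For
$W=\{\bot\}$, every query is a credulous consequence, but $\Ext_h$ is false.

\section{Complexity Issues}\label{sec:compl}

An instance consists of $W$, $\varphi$, and, for the hierarchic relations,
the ranks of the atoms of $W$. The following classical fact is used.

\begin{proposition}[\cite{Stockmeyer76,Wrathall76}]\label{prop:qbf}
Deciding the truth of a closed QBF $\forall X\exists Y\chi$, with $\chi$
quantifier-free, is $\Pi_2^P$-complete. It remains so if $\chi$ is in
conjunctive normal form and contains no truth constants.
\end{proposition}

\begin{theorem}\label{thm:compl}
Of the 24 relations, the eight credulous ones are $\Sigma_2^P$-complete.
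The eight skeptical and the eight prudent ones are $\Pi_2^P$-complete.
Hardness holds already for queries that are literals.
\end{theorem}

\begin{proof}
\emph{Membership.} By monotonicity, $V$ is consistent iff it holds when all
atoms are true. If $V$ is inconsistent, the set of all formulas is the only
hierarchic extension, and every query follows. Otherwise take the formula
from Theorem~\ref{thm:main}, without its leading negation in items 2 and 3.
Once negations are pushed inwards, all guard quantifiers are existential,
and every other quantifier block has a quantifier-free scope. Renaming bound
atoms apart thus gives an $\exists\forall$ prenex form in polynomial time,
and Proposition~\ref{prop:qbf} applies.

\smallskip\noindent
\emph{Hardness.} Let $\Phi=\forall X\exists Y\chi$ be as in the second part
of Proposition~\ref{prop:qbf}. Take a new atom $t$, let
$L=X\cup\{\neg x\mid x\in X\}\cup\{t\}$, and take a new atom $a_\ell$ for
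each $\ell\in L$. Use the constant ranking $1$ and the premises
\[
W=\{a_\ell,\ a_\ell\to\ell\mid\ell\in L\}\cup\{t\to\chi\}.
\]
They contain no truth constants, so $V$ is consistent.

Among the atoms of $T$, call $p^+$ and the $p_i^+$ \emph{copies} of the
literal $p$, and $p^-$ and the $p_k^-$ copies of $\neg p$. An interpretation
\emph{links} $p$ if each copy of $p$ or $\neg p$ has the value of its
literal. In each of $T_0,T_1,T_2$, this says exactly that the consequents of
all defaults on $p$ hold. A premise whose atoms are all linked has the same
value as its signed version in $V$. Likewise, if $t$ is linked, then $t^*$
and $(\neg t)^*$ have the values of $t$ and $\neg t$.

\smallskip\noindent
(a) \emph{If $\Phi$ is true, then every model of $[K]$ links $t$ and makes
it true.}

Take a solution $C$ and a model of $[C]$, and modify the model as follows.
Keep the values of $X$, choose values for $Y$ that satisfy $\chi$, and make
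$t$ and $a_t$ true. Link $t$, $a_t$, and the atoms of $Y$. Finally, make
true every copy of a true literal over $X$.

The consequents of $C$ still hold: those on $t$, $a_t$, and $Y$ by linking,
and the others because a copy was changed only to the value of its literal.
The signed versions of $a_\ell$ and $a_\ell\to\ell$, for $\ell\ne t$, still
hold by monotonicity. The three remaining premises are true, and so is every
copy of a true literal over their atoms. Their signed versions would hold if
these atoms were linked, and hence hold by monotonicity.

Thus $C$ stays coherent when all defaults on $t$ and $a_t$ are added.
By~(\ref{eq:fix}), these defaults belong to $C$. As $C$ was arbitrary, they
belong to $K$. So every model of $[K]$ links $t$ and $a_t$, and therefore
satisfies $a_t$ and $a_t\to t$.

\smallskip\noindent
(b) \emph{If $\Phi$ is false, then there is a solution $C$ such that every
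model of $[C]$ links $t$ and makes it false.}

Choose values for $X$ under which $\chi$ is unsatisfiable, and let
$S\subseteq L\setminus\{t\}$ be the set of literals that they make true. Let
$B$ consist of all defaults except those on the atoms $a_\ell$ with
$\ell\in L\setminus S$. Then $B$ is coherent. Indeed, make $S$, $\neg t$,
and all $a_\ell$ true. For $\ell\in L\setminus S$, make the copies of both
$a_\ell$ and $\neg a_\ell$ true, which satisfies the signed versions of
$a_\ell$ and $a_\ell\to\ell$. Link all other atoms. The remaining premises
are true and contain only linked atoms, so this is a model of $[B]$.

As $D\setminus B$ is finite, $B$ extends to a maximal coherent set $C$. The
ranking is constant, so $C$ satisfies~(\ref{eq:fix}). Every model of $[C]$
links $t$, the atoms of $X\cup Y$, and the $a_\ell$ with $\ell\in S$. It
therefore satisfies $S$ and $t\to\chi$, and hence $\neg t$.

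\smallskip
For every solution $C$, the set $[C]$ is consistent and contains $[K]$. So
(a) and (b) show that, in the signed and the unsigned case alike, the
following are equivalent: $\Phi$ is true; $t$ is a prudent consequence of
$W$; $t$ is a skeptical consequence of $W$; $\neg t$ is not a credulous
consequence of $W$.
\qed
\end{proof}

Theorem~\ref{thm:compl} contains Theorem~10 of~\cite{BSTW02}. The latter
gives only membership for prudent consequence over $T_1$ and $T_2$ and for
signed prudent consequence, each with and without ranks. As reported there,
completeness of skeptical consequence, signed and unsigned, was shown by
Coste-Marquis and Marquis~\cite{CM02}. For unsigned prudent consequence over
$T_0$, that paper appeals to a result of Cayrol, Lagasquie-Schiex, and
Schiex~\cite{CLS98}.

Offering every literal over $X$ as a defeasible assumption is a standard
device in belief revision and default logic~\cite{EG92,Gottlob92}, and the
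reduction above follows that pattern. The pairs $a_\ell$, $a_\ell\to\ell$
and the monotonicity argument in (a) adapt it to all signed systems at once.
Salhi~\cite{Salhi24} makes a similar use of monotonicity in a related
framework based on occurrences of atoms.

\section{Discussion}\label{sec:disc}

The saving in Section~\ref{sec:red} comes from letting an assignment to the
guards denote a set of defaults of the original, possibly infinite, theory.
By Lemma~\ref{lem:reset}, the tests in the definition of an extension and
the tests in the QBF are then the same coherence tests. No correspondence
between the extensions of two theories has to be set up, and no general
encoding of maximal consistent subsets has to be verified. Nor is it
necessary to know that hierarchic extensions are ordinary extensions, a fact
that~\cite{BSTW02} takes from~\cite{BS98}. The prudent case reduces to
reading $\Psi$ as $K\subseteq C'$.

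Working with solutions also avoids a small inaccuracy. Theorem~5
of~\cite{BSTW02} asserts, for any $C\subseteq F$, that $\Cn([C])$ is an
extension of $(F,V)$ only if $j(C)$ is a maximal subset of $j(F)$ consistent
with $V$. Consider $T_1$ for $W=\{p\vee\neg p,\ \neg p\vee p\}$, with
occurrences numbered from left to right. The consequent of $\delta_p^{1,3}$
follows from those of $\delta_p^{1,2}$ and $\delta_p^{4,3}$. So
$F\setminus\{\delta_p^{1,3}\}$ generates the unique extension without being
maximal. As Theorem~\ref{thm:main} shows, the axiomatisation itself is not
affected.

\end{document}
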